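# A Precision Ceiling for Stable SGD on Shallow Tanh Networks in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Small tanh networks can represent analytic functions to very high precision, but training seldom finds such networks. We prove that for stochastic gradient descent (SGD) with stable step sizes, no choice of width or weight layout closes this gap. We study one-hidden-layer tanh MLPs on an interval, with all parameters trained on fresh exact samples. The target is $\sin(2\pi x)$, any other nonconstant trigonometric sum, or almost any member of a natural ensemble of analytic functions. Let $Z$ bound the width, the number of steps, the batch size, the initial weights, and the reciprocals of the learning rates and of the initial error. Then the expected squared error is at least $\exp(-C\log^5Z)$, so the cost of training is superpolynomial in the number of digits. A weaker bound of the same form holds with high probability when the step sizes are deterministic and the batch is large relative to the hidden weights. The cause is a tradeoff between accuracy and conditioning that holds for arbitrary centers and bandwidths. Every sufficiently accurate network has modes that sampling noise excites but SGD is too slow to damp.

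## 1 Introduction

A spectral method computes $L$ digits of an analytic function at a cost polynomial in $L$. Scientific machine learning would like the same from neural networks. In practice, training stalls far above round-off even on noiseless one-dimensional problems (Michaud et al., 2023; Wang & Lai, 2023).

Deng et al. (2026) separate representation from training in this setting. They use quasi-interpolation to build small tanh multilayer perceptrons (MLPs) that approach double precision, and they observe that trained MLPs settle on a different relation between bandwidth and neuron spacing. They propose better initialization as a remedy. They also find that the top Hessian eigenvalue does not distinguish constructed from trained networks, and they leave finer effects of conditioning open. This raises two questions:

1. **Conditioning.** Can some arrangement of centers and bandwidths make a tanh MLP both highly accurate and well conditioned?
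2. **Training.** Can some width and initialization let gradient training reach $L$ digits at a cost polynomial in $L$?

A negative answer must cover every arrangement that training might produce, including clustered and multiscale ones. We give such answers for nonconstant trigonometric sums and for generic analytic targets on an interval.

- **We prove that accuracy forces ill-conditioning.** Take tanh neurons and their parameter derivatives whose number, weights and inverse smallest singular value are at most $e^\ell$. For large $\ell$ they cannot approximate the target to within $\exp(-\ell^5)$ (Theorem 1). Consequently the Gauss–Newton matrix of an accurate network has eigenvalues throughout a range of intermediate scales (Theorem 2).
- **We prove a precision ceiling for SGD.** With stable step sizes and total budget $Z$, SGD obtains $O(\log^5Z)$ digits in mean square (Theorem 3). The initialization is arbitrary within the budget, provided its error is at least $1/Z$. Features may move freely during training. For deterministic step sizes and large batches, a polylogarithmic ceiling also holds with high probability (Theorem 4).

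## 2 Related Work

**Accuracy and conditioning.** Schaback (1995) proved that error and condition number cannot both be small for interpolation by translates of one radial basis function. Varying the shape parameter between centers can improve both in practice (Fornberg & Zuev, 2007), and a trained MLP has this freedom. For shallow networks, Zhang et al. (2023) and Bi & Deng (2026) estimate the conditioning of prescribed feature families. Cao & Zhang (2026) give numerical evidence that conditioning limits trained accuracy. Theorem 1 deduces ill-conditioning from accuracy on a single target, with no assumption on the layout of the neurons.

**Poles of tanh networks.** Complex poles are a standard tool for identifiability (Fefferman, 1994; Vlačić & Bölcskei, 2021). Grohs & Trödler (2026b) use them to characterize when the Jacobian has full rank, and deduce local convergence for exactly representable targets. We use a quantitative pole argument for targets that are only approximated.

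**Limits of gradient training.** Slow gradient descent for fixed smooth kernels is well known (Ma & Belkin, 2017), and Berthier et al. (2020) give tight rates for noiseless SGD in fixed linear models. Gentile & Welper (2022) prove algebraic approximation rates for trained shallow networks, while existence results give exponential rates for analytic targets (De Ryck et al., 2021). Other lower bounds rely on high input dimension (Barzilai & Shamir, 2026) or on targets with hidden bumps (Grohs & Trödler, 2026a). To our knowledge, none rules out polylogarithmic training cost on an explicit analytic function of one variable uniformly over widths and initializations.

## 3 Accurate MLPs Are Ill-Conditioned

We fix the setting (Section 3.1), state the tradeoff for families of features (Section 3.2), and turn it into a statement about the spectrum of a network (Section 3.3). Proofs are in Appendix B.

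### 3.1 Networks and targets

**Notation.** Let $\mu$ be the uniform probability measure on $\Omega=[-1,1]$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm, $\|\cdot\|_\infty$ for the supremum norm on $\Omega$, and $|\cdot|$ for the Euclidean norm. Constants $C$ depend at most on the target and may change between occurrences. The network is

$$F_\theta(x)=a_0+\sum_{j=1}^W a_j\tanh(w_jx+b_j).$$

Let $D$ be a fixed positive diagonal matrix of relative learning rates. Define

$$k_\theta(x)=D^{1/2}\nabla_\theta F_\theta(x),\qquad K_\theta(x,y)=\langle k_\theta(x),k_\theta(y)\rangle,\qquad H_\theta=\int k_\theta k_\theta^\top\,d\mu .$$

Here $K_\theta$ is the tangent kernel and $H_\theta$ is the Gauss–Newton matrix.

**Targets.** Throughout, $f$ is of one of two kinds.

- **T1 (trigonometric sums).** A nonconstant finite real sum $\sum_k\alpha_k\sin(\omega_kx+\phi_k)$.
- **T2 (generic analytic functions).** A series $\sum_{k\ge0}\xi_k\rho^{-k}p_k$, where $\rho>1$, the $p_k$ are the orthonormal Legendre polynomials, and the $\xi_k$ are independent and uniform on $[-1,1]$. All statements hold for almost every $\xi$.

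Some restriction is necessary, since $f=\tanh$ is itself a well-conditioned network.

### 3.2 A tradeoff for arbitrary centers and bandwidths

A *feature* of type 0, 1 or 2 is, respectively, a function

$$\tanh(wx+b),\qquad \operatorname{sech}^2(wx+b),\qquad x\operatorname{sech}^2(wx+b).$$

Each coordinate of $k_\theta$ is a multiple of a feature or of the constant 1. Call features $\varphi_1,\dots,\varphi_m$ *$\ell$-regular* if $m,|w_i|,|b_i|\le e^\ell$ and

$$\Big\|c_0+\sum_{i=1}^m c_i\varphi_i\Big\|\ge e^{-\ell}|c|\qquad\text{for all }c\in\mathbb R^{m+1}. \tag{1}$$

**Theorem 1 (Accuracy–conditioning tradeoff).** *Let $f$ be as in T1 or T2. For every integer $\ell\ge\ell_0(f)$ and every $\ell$-regular family,*

$$\operatorname{dist}_{L^2(\mu)}\big(f,\operatorname{span}\{1,\varphi_1,\dots,\varphi_m\}\big)>\exp(-\ell^5).$$

The family may have $e^\ell$ members, so parameter counting does not give this bound. The proof shows that only a few well-conditioned neurons can share a location and a scale, and that so few cannot hide one another's poles. Sharper neurons could help to hide them, but those have poles of their own. A weighted choice of one dominant neuron ends this regress.

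### 3.3 The spectrum has no wide gaps

Ill-conditioning alone need not slow training. Duplicating a neuron, for example, creates harmless zero eigenvalues. The eigenvalues that matter are small but far above the error scale.

**Theorem 2 (Intermediate eigenvalues).** *There is an absolute constant $C_0$ with the following property. Let $f$ be as in T1 or T2, and let $\ell\ge\ell_0(f)$. Suppose that $W,|\theta|_\infty\le e^\ell$, that the diagonal entries of $D$ lie in $[e^{-\ell},1]$, and that $\|F_\theta-f\|\le\exp(-C_0\ell^5)$. Then $H_\theta$ has an eigenvalue in*

$$\big[\exp(-C_0\ell^5),\ e^{-\ell}\big].$$

For a small network with error $e^{-L}$, this applies to every large $\ell$ between the logarithm of its size and $(L/C_0)^{1/5}$. It does not matter whether the network was constructed or trained.

## 4 A Precision Ceiling for SGD

### 4.1 The training model

Write $r_t=F_{\theta_t}-f$. SGD with batch size $n$ draws independent points $x_{t,i}\sim\mu$ and sets

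$$\theta_{t+1}=\theta_t-\frac{\eta_t}{n}\sum_{i=1}^n r_t(x_{t,i})\,D\nabla_\theta F_{\theta_t}(x_{t,i}),\qquad 0\le t<T .$$

Labels and arithmetic are exact. We make two assumptions in terms of a budget $Z$.

**A1 (resources).** We have $W,T,n,|\theta_0|_\infty\le Z$ and $\|r_0\|\ge1/Z$. The diagonal entries of $D$ lie in $[1/Z,1]$.

**A2 (stable steps).** The step size $\eta_t\ge1/Z$ is chosen before batch $t$ is drawn. Almost surely, $\eta_tK_\theta(x,x)\le\frac12$ for all $x\in\Omega$ and all $\theta$ on the segment from $\theta_t$ to $\theta_{t+1}$.

A2 is a per-sample stability condition. After enlarging $Z$ polynomially, a small constant step size always satisfies it. The matrix $D$ accommodates layerwise learning rates, including lazy and mean-field scalings. The initialization may be random and may depend on $f$.

### 4.2 Lower bounds

**Theorem 3 (Precision ceiling).** *Let $f$ be as in T1 or T2, and assume A1–A2 with $Z\ge Z_0(f)$. Then*

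$$\mathbb E\,\|F_{\theta_T}-f\|^2\ge\exp(-C\log^5Z).$$

*In particular, mean-square error $\varepsilon^2$ requires $Z\ge\exp\big(C^{-1}\log^{1/5}(1/\varepsilon)\big)$.*

A bound in expectation could be caused by rare runs. The next result excludes this when the batch is large enough to resolve the sharpest neuron.

**Theorem 4 (Typical runs).** *Suppose in addition that the step sizes are deterministic. For every $\Gamma\ge1$,*

$$\mathbb P\Big(\|F_{\theta_T}-f\|\le\exp(-C\log^{25}Z)\ \text{ and }\ \max_j|w_j(T)|\le\Gamma\Big)\le C\log^{26}\!Z\,\sqrt{\Gamma/n}.$$

The proofs, in Appendix C, allow arbitrary feature learning early in training. Once the residual is small, the parameters nearly stop moving and the dynamics become linear. Theorem 2 then supplies a slow mode. Sampling noise enters this mode, and the remaining steps cannot remove it.

**Comparison with other routes to high precision.** Table 1 shows that neither expressivity nor stochastic sampling is an obstacle by itself. Appendix A derives its first two rows.

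| Method | Cost of error $e^{-L}$ |
|---|---|
| Explicit tanh MLP | width $O(L^2)$, weights $O(L)$ |
| SGD on a Legendre expansion | $O(L)$ terms, $O(L^3)$ steps |
| SGD on any tanh MLP under A1–A2 | $Z\ge\exp(L^{1/5}/C)$ |

Table 1: Cost of root-mean-square error $e^{-L}$ for $f(x)=\sin(2\pi x)$.

## 5 Discussion

For these targets, ill-conditioning is a necessary property of small and accurate shallow tanh networks. A better initial bandwidth can therefore improve stable SGD, but it cannot make the cost polynomial in the number of digits. The ceiling applies even when training starts from the hidden layer of a quasi-interpolant with zero output weights.

The results are asymptotic, and their constants are too large to predict a plateau in double precision. We have not optimized the exponents. We expect, but do not prove, that the exponent 5 can be replaced by 1, which would give a power law. Theorems 3 and 4 do not cover full-batch training, momentum, Adam, unstable steps, or the quasi-Newton method used by Deng et al. Theorem 2 does constrain every sufficiently accurate network that those methods produce. Deeper networks and higher input dimensions remain open.

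## A Derivations for Table 1

Both derivations are standard.

**Explicit MLP.** The Fourier transform of $\operatorname{sech}^2$ gives

$$2\pi\cos(2\pi x)=\frac{\sinh(\pi^2)}{\pi}\int_{\mathbb R}\cos(2\pi\beta)\operatorname{sech}^2(x-\beta)\,d\beta .$$

The integrand is holomorphic and decays exponentially in the strip $|\operatorname{Im}\beta|\le1$. The trapezoidal rule with spacing $1/L$, truncated to $|\beta|\le L$, therefore has error $O(e^{-2L})$ on $\Omega$ (Trefethen & Weideman, 2014). Integrating in $x$ gives the network.

**Legendre SGD.** Use $m=O(L)$ orthonormal polynomials, so that the omitted tail $h$ has $\|h\|\le e^{-2L}$. The feature vector has squared norm at most $m^2$. With batch size one and $\eta=1/(2m^2)$, expanding the square shows that the coefficient error satisfies

$$\mathbb E|e_{t+1}|^2\le(1-\eta)\,\mathbb E|e_t|^2+\eta\|h\|^2,$$

as in the analysis of Strohmer & Vershynin (2009). Hence $O(L^3)$ steps suffice.

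## B Proofs of the Conditioning Results

Throughout, $\ell$ is sufficiently large and $B(x,R)$ is an open complex disc. Fix $R_0\in(0,1]$ such that $f$ is holomorphic and bounded on $\bigcup_{x\in\Omega}B(x,R_0)$. In case T2, the radius and the bound depend only on $\rho$.

### B.1 Features and their poles

Up to sign, a feature with $w_i\neq0$ has argument $\gamma_i(x-\beta_i)$, with bandwidth $\gamma_i=|w_i|$ and center $\beta_i$. Its poles are $\beta_i+\mathrm i(2k+1)\pi/(2\gamma_i)$ for $k\in\mathbb Z$, and they have order at most two. Define its *first pole* and its *scale* by

$$z_i=\beta_i+\frac{\mathrm i\pi}{2\gamma_i},\qquad s_i=\operatorname{dist}(\beta_i,\Omega)+\frac{\pi}{2\gamma_i}.$$

Then $s_i/2\le\operatorname{dist}(z_i,\Omega)\le s_i$. If $w_i=0$, there are no poles and we set $s_i=\infty$.

Let $\Delta_i(z)$ be the distance from $z$ to the poles of $\varphi_i$. Then

$$|\varphi_i(z)|\le C(1+|z|)\big(1+|\operatorname{Im}z|^2/\Delta_i(z)^2\big). \tag{2}$$

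Indeed, periodicity of tanh gives the bound $C(1+|z|)(1+(\gamma_i\Delta_i)^{-2})$, and either $\gamma_i|\operatorname{Im}z|\ge1$ or $\gamma_i\Delta_i\ge\pi/2-1$. In particular, for real $x$,

$$|\varphi_i(z)|\le C(1+|z|)\quad\text{on }B(x,|x-z_i|/2). \tag{3}$$

On $\Omega$, the feature is within $4\exp(-2\gamma_i\operatorname{dist}(\beta_i,\Omega))$ of a constant. So in an $\ell$-regular family, every feature with $w_i\ne0$ satisfies

$$\pi/2\le\gamma_is_i\le\ell+2,\qquad s_i\ge e^{-\ell}. \tag{4}$$

**Lemma 5 (Local counting).** *Consider an $\ell$-regular family. Let $A\ge1$, $x_0\in\Omega$ and $0<s\le1$.*

*(a) At most $C_A\ell\log\ell$ features have both $s_i\ge s/A$ and $|z_i-x_0|\le2As$.*

*(b) At most $C_s\ell$ features have $s_i\ge s$.*

*Proof.* For the features in (a) and $x\in\Omega$,

$$|x-z_i|\ge\max\{s/(2A),\,|x-x_0|-2As\}\ge(s+|x-x_0|)/C_A .$$

Also $\gamma_i\ge\pi/(4As)$. Hence each feature is within $e^{-2\ell}$ of a constant on each component of $\{x\in\Omega:|x-x_0|>C_A\ell s\}$.

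Cut the rest of $\Omega$ into $O_A(\log\ell)$ intervals, each of length at most $(s+|x-x_0|)/(4C_A)$, where $x$ is its midpoint. By (3), Taylor polynomials of degree $O(\ell)$ approximate each feature on each interval to within $e^{-2\ell}$.

All these features thus lie within $e^{-2\ell}$ of one space of dimension $O_A(\ell\log\ell)$. If their number exceeded this dimension, some combination with $|c|=1$ would have norm at most $\sqrt m\,e^{-2\ell}<e^{-\ell}$, contradicting (1). For (b), use $O_s(1)$ intervals of equal length. □

The next lemma is a simple form of analytic extrapolation (compare Demanet & Townsend, 2019). Write $\|\cdot\|_I$ for the root mean square on an interval $I$.

**Lemma 6 (Extrapolation).** *Let $I\ni x_0$ be a real interval of length $s\le d$. Let $G=\sum_iG_i$, where $G_i$ is holomorphic and bounded by $M_i$ on $B(x_0,R_i)$, with $R_i\ge2d$. For every integer $\nu\ge1$ and $|z-x_0|\le d$,*

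$$|G(z)|\le(30d/s)^\nu\|G\|_I+\sum_iM_i(30d/R_i)^\nu .$$

*Proof.* Let $P$ be the Taylor polynomial of $G$ at $x_0$ of degree less than $\nu$. At distance $u\le d$ from $x_0$, Cauchy's estimates give $|G-P|\le2\sum_iM_i(u/R_i)^\nu$.

Map $I$ affinely to $[-1,1]$. The image $\zeta$ of $z$ has $|\zeta|\le3d/s$. By Laplace's integral, the classical Legendre polynomial of degree $k$ is bounded at $\zeta$ by $(2|\zeta|+1)^k$. Cauchy–Schwarz then gives $|P(z)|\le\nu(7d/s)^\nu\|P\|_I$. Apply the remainder bound with $u=s$ and with $u=d$, and use $2\nu+2\le4^\nu$. □

### B.2 Sharp features have negligible coefficients

Set $A=10^7$, $s_*=R_0/A$ and $\kappa=\lceil\ell^{7/2}\rceil$.

**Proposition 7.** *If the family is $\ell$-regular and $\|c_0+\sum_ic_i\varphi_i-f\|\le\exp(-\ell^5)$, then $|c|\le e^{2\ell}$ and*

$$|c_i|\le e^{2\ell}(s_i/s_*)^\kappa\qquad(1\le i\le m).$$

*Proof.* The bound on $|c|$ follows from (1). Suppose the second bound fails. Choose $j$ to maximize $|c_j|s_j^{-\kappa}$, and write $\alpha=|c_j|$, $s=s_j$, $\gamma=\gamma_j$. Then $s<s_*$ and

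$$|c_i|\le\alpha(s_i/s)^\kappa,\qquad e^{2\ell}\le\alpha(s_*/s)^\kappa . \tag{5}$$

By (4), $\alpha\ge e^{-\ell\kappa}$. Let $x_0$ be the point of $\Omega$ nearest to $\beta_j$, and let $I\subset\Omega$ be an interval of length $s$ containing $x_0$.

*Step 1: discard much sharper features.* Retain the features with $s_i\ge s/A$, and put

$$g=c_0-f+\sum_{s_i\ge s/A}c_i\varphi_i .$$

By (5), $\|g\|\le\exp(-\ell^5)+e^\ell\alpha A^{-\kappa}\le2e^\ell\alpha A^{-\kappa}$. Since $s\ge e^{-\ell}$,

$$\|g\|_I\le e^{2\ell}\alpha A^{-\kappa}. \tag{6}$$

*Step 2: cancel the nearby poles.* List the poles of retained features in $B(x_0,2As)$ as $\zeta_1,\dots,\zeta_N$, once for each feature that has them. By Lemma 5(a), $O(\ell\log\ell)$ features contribute. By (4), each has $\gamma_i\le A(\ell+2)/s$, so it contributes $O(\ell)$ poles. Thus $N\le C\ell^2\log\ell$. Define

$$Q(z)=\prod_{p=1}^N\Big(\frac{z-\zeta_p}{3As}\Big)^2 .$$

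On $B(x_0,As)$ every factor has modulus at most 1. For $R\ge As$ we have $|Q|\le(R/s)^{2N}\le(R/s)^\kappa$ on $B(x_0,R)$.

For a retained feature, set $R_i=\min\{R_0,\max\{As,s_i/4\}\}$ and $y_i=R_i/s\ge A$. We claim that $c_i\varphi_iQ$ is holomorphic on $B(x_0,R_i)$ and satisfies

$$|c_i\varphi_iQ|\le C\alpha(4y_i^2)^\kappa . \tag{7}$$

First, $|c_i|\le\alpha(4y_i)^\kappa$. This follows from the first inequality in (5) if $R_i\ge s_i/4$. Otherwise $R_i=R_0$, and it follows from the second.

If $s_i/4\ge As$, then (3) bounds $\varphi_i$ on the disc. If $s_i/4<As$, then $R_i=As$. At each point of the disc, either the nearest pole of $\varphi_i$ is at distance at least $As$, or it is in the list. In both cases (2) gives $|\varphi_iQ|\le C$. This proves (7). By (5), the same bound holds for $(c_0-f)Q$ with radius $R_0$.

Apply Lemma 6 with $d=2s$ and $\nu=3\kappa$. By (6), (7) and $4\cdot60^3/A<e^{-2}$, on $B(x_0,2s)$ we get

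$$|gQ|\le e^{2\ell}\alpha(60^3/A)^\kappa+Ce^\ell\alpha(4\cdot60^3/A)^\kappa\le\alpha e^{-\kappa}.$$

*Step 3: choose a contour.* By the pigeonhole principle, there is $h\in[e^{-2\ell}/2,e^{-2\ell}]$ such that the circle $\mathcal C=\{|z-z_j|=h/\gamma\}$ stays at distance at least $e^{-2\ell}/(8N\gamma)$ from every $\zeta_p$. The circle and its interior lie in $B(x_0,2s)$. By (4), $|Q|\ge e^{-6\ell N}$ on $\mathcal C$. Since $\ell N=o(\kappa)$,

$$|g|\le\alpha e^{-\kappa/2}\quad\text{on }\mathcal C . \tag{8}$$

*Step 4: classify the enclosed poles.* A feature with a pole inside $\mathcal C$ has $|\beta_i-\beta_j|\le h/\gamma$ and $\gamma_i\ge\gamma/2$.

If this is not its first pole, then $3\pi/(2\gamma_i)\le\pi/(2\gamma)+h/\gamma$. Hence

$$s_i\le s-\frac{\pi}{3\gamma}+\frac{4h}{3\gamma}\le s-\frac1\gamma .$$

By (4) and (5), $|c_i|\le\alpha\big(1-\frac1{\ell+2}\big)^\kappa\le\alpha e^{-\ell^2}$.

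If it is the first pole, then $\gamma_i/\gamma=1+O(h)$. The feature is then uniformly within $O(h)$ on $\Omega$ of the feature of the same type with parameters $(\gamma,\beta_j)$. By (1), there is at most one such feature of each type. Call their coefficients $\alpha_0,\alpha_1,\alpha_2$, with zero for an absent type. Since $\varphi_j$ is one of them, $\bar\alpha=\max_k|\alpha_k|\ge\alpha$.

*Step 5: compute residues.* At a pole $\zeta$, the three types have principal parts

$$\frac1{\gamma_i(z-\zeta)},\qquad-\frac1{\gamma_i^2(z-\zeta)^2},\qquad-\frac{\zeta}{\gamma_i^2(z-\zeta)^2}-\frac1{\gamma_i^2(z-\zeta)} .$$

We have $1\le\gamma\le e^\ell$ and $|z_j|\le2$. Step 4 therefore gives

$$\frac{\gamma}{2\pi\mathrm i}\oint_{\mathcal C}g\,dz=\alpha_0-\frac{\alpha_2}\gamma+O(h\bar\alpha),\qquad\frac{\gamma^2}{2\pi\mathrm i}\oint_{\mathcal C}(z-z_j)\,g\,dz=-\alpha_1-\alpha_2z_j+O(h\bar\alpha).$$

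By (8), both left sides are $O(h\bar\alpha)$. The coefficients are real and $\operatorname{Im}z_j=\pi/(2\gamma)$. The imaginary part of the second identity thus gives $\alpha_2=O(\gamma h\bar\alpha)=O(e^{-\ell}\bar\alpha)$. The same bound follows for $\alpha_1$ and $\alpha_0$. This contradicts $\bar\alpha>0$. □

### B.3 Proof of Theorem 1

Suppose some combination has error at most $\exp(-\ell^5)$. Delete its features with $s_i<s_*/e$. By Proposition 7, the remaining combination $G$ satisfies

$$\|G-f\|\le e^{-\kappa/2}. \tag{9}$$

By Lemma 5(b) and (4), $G$ has at most $C\ell$ features, each of bandwidth at most $C\ell$. Its coefficients are at most $e^{2\ell}$.

*Case T1.* Let $\omega>0$ be the largest frequency present in $f$. Then $|f(z)|\le Ce^{\omega|z|}$, and $|f(\mathrm iy)|\ge e^{\omega y}/C$ for large $y$. Choose $R=C\ell$ so that $|f(\mathrm iy)|\ge2e^{3\ell}$ for $y\ge R$, and put $R'=120R$.

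The features of $G$ have at most $N=\lceil C\ell^3\rceil$ poles $\zeta$ in $B(0,2R')$. Let $Q=\prod_\zeta\big((z-\zeta)/(3R')\big)^2$. By (2), $(G-f)Q$ is holomorphic and bounded by $e^{C\ell}$ on $B(0,R')$.

Choose $y\in[R,2R]$ such that $\mathrm iy$ is at distance at least $1/N$ from all poles. Then (2) gives $|G(\mathrm iy)|\le e^{3\ell}$, so

$$|(G-f)Q|(\mathrm iy)\ge(3R'N)^{-2N}\ge\exp(-C\ell^3\log\ell).$$

Now apply Lemma 6 with $I=\Omega$, $x_0=0$, $d=2R$ and $\nu=\lceil\ell^{13/4}\rceil$. It bounds the same quantity by $(30R)^\nu e^{-\kappa/2}+e^{C\ell}2^{-\nu}$. For large $\ell$ this is a contradiction.

*Case T2.* Rounding parameters gives an $e^{-\kappa/2}$-net of all possible $G$ with at most $\exp(C\ell\kappa)$ elements. The net does not depend on $\xi$. For a fixed element $G'$, independence of the Legendre coefficients gives

$$\mathbb P\big(\|f-G'\|\le2e^{-\kappa/2}\big)\le\prod_{k\ge0}\min\{1,2e^{-\kappa/2}\rho^k\}\le\exp(-\kappa^2/C).$$

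The union bound $\exp(C\ell\kappa-\kappa^2/C)$ is summable in $\ell$. By Borel–Cantelli, almost surely (9) is possible for only finitely many $\ell$. □

### B.4 Proof of Theorem 2

We select columns by the maximal-volume principle (Goreinov et al., 1997). Let $Jv=\langle k_\theta(\cdot),v\rangle$, so that $H_\theta=J^*J$ and $\|J\|\le e^{C\ell}$. Give the constant column index 1. In this proof $C$ is absolute and independent of $C_0$.

Put $\sigma_-=\exp(-C_0\ell^5/2)$ and $\sigma_+=e^{-\ell/2}$. Suppose $J$ has no singular value in $[\sigma_-,\sigma_+]$. Write $J=U\Sigma V^\top+E$, where $\Sigma$ contains the $r$ singular values above $\sigma_+$. Then $\|E\|\le\sigma_-$ and $U^*E=0$. The first column of $J$ has norm at least $e^{-\ell/2}$, so the first row of $V$ has norm at least $e^{-C\ell}$.

Among sets $S$ of $r$ rows containing row 1, choose one that maximizes $|\det V_S|$. The maximum is positive, and we write $V=XV_S$. By Cramer's rule, the entries of $X$ outside the column belonging to row 1 have modulus at most 1. All rows of $V$ have norm at most 1, so the remaining entries are at most $re^{C\ell}$. Thus $\|X\|\le e^{C\ell}$.

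Let $J_S$ and $E_S$ consist of the columns indexed by $S$. Since $V_S^{-1}=V^\top X$,

$$\|J_Sc\|\ge\sigma_+|V_S^\top c|\ge e^{-C\ell}|c|,\qquad\|J-J_SX^\top\|=\|E-E_SX^\top\|\le e^{C\ell}\sigma_- .$$

Each column of $J_S$ is the constant 1 or a feature, multiplied by a nonzero scalar of modulus at most $e^\ell$. By the first inequality, these features are $\lceil C\ell\rceil$-regular.

The network is linear in its output weights, so $F_\theta=Jv$ for some $|v|\le e^{C\ell}$. By the second inequality, $f$ is within $e^{C\ell}\sigma_-$ of the span of $J_S$. For large $C_0$ this contradicts Theorem 1. □

## C Proofs of the SGD Results

Let $\ell=\log Z$ and condition on $\theta_0$. We use the following elementary bound. If $h$ and its Lipschitz constant on $\Omega$ are both at most $M$, then

$$\|h\|^2\ge\|h\|_\infty^3/(16M). \tag{10}$$

### C.1 The final phase is linear

**Lemma 8 (A priori bounds).** *Almost surely $\eta_t\le Z/2$, $|\theta_t|\le Z^C$ and $\|r_{t+1}\|_\infty\ge\frac12\|r_t\|_\infty$.*

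*Proof.* The output bias gives $K_\theta(x,x)\ge1/Z$, so $\eta_t\le Z/2$.

Let $\tilde a_t$ and $h_t(x)$ be the output-layer blocks of $D^{-1/2}\theta_t$ and $k_{\theta_t}(x)$. Summing over the batch points,

$$\tilde a_{t+1}=\Big(I-\frac{\eta_t}n\sum h_th_t^\top\Big)\tilde a_t+\frac{\eta_t}n\sum fh_t .$$

By A2 the matrix has norm at most 1, and the last term has norm at most $\sqrt Z\|f\|_\infty$. Hence the output weights are at most $Z^C$. The same bound follows for the residuals, and then for all increments of $\theta_t$.

Finally, the mean value theorem, Cauchy–Schwarz and A2 give $|r_{t+1}(x)-r_t(x)|\le\frac12\|r_t\|_\infty$. □

Fix $\delta\le\exp(-\ell^5)$. Let $\tau$ be the first time at which $\|r_t\|_\infty\le\delta$, with $\tau=\infty$ if there is none. If $\tau\le T$, then A1 and Lemma 8 give $\|r_\tau\|_\infty>\delta/2$.

On that event, let $k,K,H,J$ denote the objects at $\theta_\tau$, and put $\widehat H_t=\frac1n\sum_ik(x_{t,i})k(x_{t,i})^\top$. With the same samples and step sizes, define the linearized residual by

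$$\bar r_\tau=r_\tau,\qquad\bar r_{t+1}=\bar r_t-\frac{\eta_t}n\sum_iK(\cdot,x_{t,i})\,\bar r_t(x_{t,i}). \tag{11}$$

**Lemma 9 (Linearization).** *From time $\tau$ to the end of training, almost surely*

$$|\theta_t-\theta_\tau|\le Z^2\delta,\qquad\eta_t\sup_xK(x,x)\le\tfrac35,\qquad\|r_t-\bar r_t\|_\infty\le Z^C\delta^2 .$$

*Proof.* Let $e_t=D^{-1/2}(\theta_t-\theta_\tau)$, and assume inductively that $|e_t|\le Z^2\delta$. Taylor's theorem gives, uniformly on $\Omega$,

$$k_{\theta_t}=k+O(Z^C\delta),\qquad r_t=r_\tau+Je_t+O(Z^C\delta^2).$$

With A2 this proves the second assertion, so $\|I-\eta_t\widehat H_t\|\le1$. It also gives

$$e_{t+1}=(I-\eta_t\widehat H_t)e_t-\frac{\eta_t}n\sum_ir_\tau(x_{t,i})k(x_{t,i})+O(Z^C\delta^2).$$

Each step increases $|e_t|$ by at most $2\sqrt Z\delta$, which closes the induction. Let $\bar e_t$ solve the same recursion without the remainder. Then $|e_t-\bar e_t|\le Z^C\delta^2$ and $\bar r_t=r_\tau+J\bar e_t$. □

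### C.2 The kernel connects the interval

The residual and a slow mode may be concentrated in different places. The next lemma lets noise travel between them in few steps.

**Lemma 10 (Short chains).** *There is a deterministic integer $q\le C\ell$ with the following property. For every $\theta$ and $x,y\in\Omega$, there are points $x=y_0,y_1,\dots,y_q=y$ in $\Omega$ with $K_\theta(y_i,y_{i+1})\ge1/(2Z)$.*

*Proof.* Choose signs so that $\sigma_j(x)=\pm\tanh(w_jx+b_j)$ is nondecreasing, and let $\sigma_j^\pm$ be its positive and negative parts. Let $d_j$ be the entry of $D$ for $a_j$, and define

$$P_\pm(x)=\frac{d_0}2+\sum_{j\ge1}d_j\,\sigma_j^\pm(x)^2 .$$

These functions are continuous with values in $[1/(2Z),Z+1]$. Moreover $P_+$ is nondecreasing and $P_-$ is nonincreasing. Cut $\Omega$ into $O(\ell)$ closed intervals on which both vary by a factor of at most 2, and make 0 a breakpoint.

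Let $x\le y$ lie in one such interval. Since $xy\ge0$, the hidden-layer terms of $K_\theta(x,y)$ are nonnegative. Checking the three possible sign patterns gives

$$\sigma_j(x)\sigma_j(y)\ge\sigma_j^+(x)^2+\sigma_j^-(y)^2-\tfrac12\big[\sigma_j^+(y)^2-\sigma_j^+(x)^2\big]-\tfrac12\big[\sigma_j^-(x)^2-\sigma_j^-(y)^2\big].$$

Summing with weights $d_j$ yields $K_\theta(x,y)\ge\frac12(P_+(x)+P_-(y))\ge1/(2Z)$. To join arbitrary points, pass through the breakpoints, repeating points if necessary. □

### C.3 Proof of Theorem 3

Take $\delta=\exp(-C_1\ell^5)$, with $C_1$ chosen last. The constants $C$ below do not depend on $C_1$.

*Step 1: late crossings.* If $\tau\ge T-q$, Lemma 8 gives $\|r_T\|_\infty\ge2^{-q-1}\delta$. By (10),

$$\|r_T\|^2\ge Z^{-C}\delta^3>\delta^4. \tag{12}$$

From now on, condition on the history up to a time $\tau\le T-q-1$.

*Step 2: the residual spreads.* Put $M_t(y)=\sum_{t'=\tau}^t\mathbb E\,\bar r_{t'}(y)^2$. The average of $n$ independent copies of a variable $X$ has second moment at least $\mathbb EX^2/n$. Therefore (11) gives

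$$\mathbb E\big(\bar r_{t+1}(y)-\bar r_t(y)\big)^2\ge Z^{-3}\int K(y,x)^2\,\mathbb E\,\bar r_t(x)^2\,d\mu(x).$$

Summing over time, we obtain

$$4M_{t+1}(y)\ge Z^{-3}\int K(y,x)^2M_t(x)\,d\mu(x).$$

Iterate this $q$ times. Since $K$ is $Z^C$-Lipschitz, it is at least $1/(4Z)$ along a chain from Lemma 10 even when each intermediate point moves by $Z^{-C}$. Restricting the integrals to these neighborhoods and using (10),

$$\inf_yM_{T-1}(y)\ge Z^{-Cq}\|r_\tau\|^2\ge e^{-C\ell^2}\delta^3. \tag{13}$$

*Step 3: a slow mode retains the noise.* For large $C_1$, Theorem 2 applies at $\theta_\tau$ with $C\ell$ in place of $\ell$. It gives an eigenvalue $\lambda$ of $H$ with $\exp(-C\ell^5)\le\lambda\le Z^{-3}$. Let $u$ be a corresponding unit eigenfunction of the integral operator with kernel $K$. Put $z_t=\langle\bar r_t,u\rangle$. By (11),

$$z_{t+1}=z_t-\frac{\eta_t\lambda}n\sum_iu(x_{t,i})\,\bar r_t(x_{t,i}).$$

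Given the past, the sample average has mean $z_t$. Since $2\eta_t\lambda\le Z^{-2}$, squaring gives

$$\mathbb Ez_{t+1}^2\ge(1-Z^{-2})\,\mathbb Ez_t^2+Z^{-3}\lambda^2\int u^2\,\mathbb E\,\bar r_t^2\,d\mu .$$

Now $(1-Z^{-2})^T\ge\frac12$, so (13) yields

$$\mathbb E\|\bar r_T\|^2\ge\mathbb Ez_T^2\ge\tfrac12Z^{-3}\lambda^2\int u^2M_{T-1}\,d\mu\ge\exp(-C\ell^5)\,\delta^3 .$$

*Step 4: return to the network.* By Lemma 9,

$$\mathbb E\|r_T\|^2\ge\tfrac12\exp(-C\ell^5)\,\delta^3-Z^C\delta^4 .$$

For large $C_1$ this is at least $\delta^4$. Together with (12), it proves the theorem. □

### C.4 Proof of Theorem 4

Write $\operatorname{osc}g=\max_\Omega g-\min_\Omega g$.

**Lemma 11 (Anti-concentration).** *Let $g$ be real and nonconstant on $\Omega$. Suppose it is holomorphic and bounded by $e^\Lambda\operatorname{osc}g$ on every disc $B(x,R_0/(2\Gamma))$ with $x\in\Omega$, where $\Lambda\ge1$. For independent $x_i\sim\mu$ and every $a\in\mathbb R$,*

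$$\mathbb P\Big(\Big|\sum_{i=1}^ng(x_i)-a\Big|\le\tfrac18\operatorname{osc}g\Big)\le C\Lambda\sqrt{\Gamma/n}.$$

*Proof.* On a subinterval of length $R_0/(4\Gamma)$, a Taylor polynomial of degree $O(\Lambda)$ approximates $g$ to within $\operatorname{osc}g$ and $g'$ to within $\Gamma\operatorname{osc}g$. Markov's polynomial inequality then gives $|g'|\le C\Gamma\Lambda^2\operatorname{osc}g$. So $g$ is within $\frac14\operatorname{osc}g$ of its maximum on a set of measure at least $1/(C\Gamma\Lambda^2)$, and likewise for its minimum.

Let $\mathcal Q(X,h)=\sup_a\mathbb P(a\le X\le a+h)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent identically distributed $X_i$,

$$\mathcal Q(X_1+\dots+X_n,h)\le C\big(n(1-\mathcal Q(X_1,h))\big)^{-1/2}.$$

Apply it with $h=\frac14\operatorname{osc}g$. □

Take $\delta=\exp(-C_2\ell^{25})$, with $C_2$ chosen last. We bound the probability that $\|r_T\|\le\delta^2$ and $\max_j|w_j(T)|\le\Gamma$. By (12) and Lemma 9, we may condition on a history with $\tau\le T-q-1$ and $\max_j|w_j(\tau)|\le2\Gamma$. Put $t_*=\tau+q$, and condition also on all batches after batch $t_*$. Batches $\tau,\dots,t_*$ remain independent with law $\mu^{\otimes n}$.

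*Step 1: choose a test function.* Apply Theorem 2 with $\ell_1$ equal to a large constant multiple of $\ell$, and again with $\ell_2=C_0\ell_1^5+1$. This gives two eigenvalues of $H$ with

$$\exp(-C\ell^{25})\le\lambda_2<\lambda_1\le e^{-\ell_1}.$$

Let $\Pi=(I-\eta_{T-1}\widehat H_{T-1})\cdots(I-\eta_{t_*+1}\widehat H_{t_*+1})$, an empty product being the identity. It is fixed by the conditioning because the step sizes are deterministic.

In the plane spanned by two corresponding eigenvectors, choose a unit vector $v$ such that $\psi=J\Pi^\top v$ vanishes at 0. The factors of $\Pi$ have norm at most 1. Telescoping and (10) give

$$|\Pi^\top v-v|\le\sum_t\eta_t|\widehat H_tv|\le Z^C\|Jv\|_\infty\le Z^C\lambda_1^{1/3}\le\tfrac12 .$$

Thus $\|\psi\|^2\ge\lambda_2/4$, and some $y\in\Omega$ has $|\psi(y)|\ge\sqrt{\lambda_2}/2$.

Choose $u$ with $J^*u=v$ and $\|u\|\le\lambda_2^{-1/2}$. The recursion for $\bar e_t$ gives

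$$\langle\bar r_T,u\rangle=a-\frac{\eta_{t_*}}n\sum_i(\psi\,\bar r_{t_*})(x_{t_*,i}), \tag{14}$$

where $a$ does not depend on batch $t_*$.

*Step 2: carry the residual to $y$.* Take a chain from a maximum point $y_0$ of $|r_\tau|$ to $y_q=y$. We show successively that

$$|\bar r_{\tau+i+1}(y_{i+1})|\ge Z^{-C}|\bar r_{\tau+i}(y_i)|, \tag{15}$$

where each step fails with conditional probability at most $O(\ell^{25}\sqrt{\Gamma/n})$.

Put $g=K(y_{i+1},\cdot)\,\bar r_{\tau+i}$. Then $\|g\|_\infty\ge|\bar r_{\tau+i}(y_i)|/(2Z)$, which is at least $Z^{-Cq}\delta$ if the earlier steps succeeded. By (2), $g$ is bounded by $Z^C$ on the discs in Lemma 11.

If $\operatorname{osc}g\ge\|g\|_\infty/10$, then (11) and Lemma 11 with $\Lambda=O(\ell^{25})$ give (15) with the stated probability.

Otherwise $|g(y_{i+1})|\ge\frac9{10}\|g\|_\infty$. By Lemma 9, the update changes $\bar r_{\tau+i}(y_{i+1})$ by at most two thirds of its modulus. That modulus equals $|g(y_{i+1})|/K(y_{i+1},y_{i+1})$, so (15) holds for every batch.

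*Step 3: conclude.* Suppose all $q$ steps succeed. The function $\psi\,\bar r_{t_*}$ vanishes at 0 and has modulus at least $\sqrt{\lambda_2}\,Z^{-Cq}\delta$ at $y$. It is also bounded by $Z^C$ on the same discs. Apply Lemma 11 to (14). Outside an event of total probability $O((q+1)\ell^{25}\sqrt{\Gamma/n})$,

$$\|\bar r_T\|\ge\lambda_2Z^{-Cq}\delta\ge\exp(-C\ell^{25})\,\delta ,$$

where $C$ does not depend on $C_2$. For large $C_2$, Lemma 9 now gives $\|r_T\|>\delta^2$. Since $q\le C\ell$, this proves the theorem. □
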